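# Trading Concept Accuracy for Concept Count in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept-based agent can act on a large bank of unreliable concept predictions, or on a few concepts that are known exactly. We ask how many exact concepts are needed to match the whole noisy bank. Suppose that concept $i$ is predicted with accuracy $\delta_i$, with independent errors, and let $\Gamma=\sum_i(2\delta_i-1)^2$. We prove that in every finite discounted MDP, some set of
$$O\!\left(\frac{\max\{1,\Gamma\}\,\sqrt{\log|\mathcal A|}}{(1-\gamma)\,\epsilon}\right)$$
exact concepts supports a stationary policy whose normalized return is within $\epsilon$ of the best stationary policy on the noisy bank. The set can be sampled from the accuracies alone. The bound is optimal up to an absolute constant, jointly in the horizon, the number of actions and the tolerance. Its one-step case extends a theorem of Ben-David and Blais on non-adaptive noisy queries from Boolean functions to all relations, with the optimal dependence on the output length.

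## 1 Introduction

Concept-based policies choose actions from human-readable features of the state. Short lists of concepts are easier to inspect and cheaper to annotate. Raman et al. (2026) formalize the problem of choosing such a list from a larger bank. Their experiments vary both the number of concepts and the accuracy of the concept predictors, and find that the two affect reward in similar ways.

This raises the question of an exchange rate. A practitioner might use a large bank with weak automatic predictors, or have an expert supply exact values for a small part of it. How large must that part be to do as well?

Information theory suggests that a prediction with accuracy $\delta$ is worth $(2\delta-1)^2$ exact concepts. Two obstacles separate this from a statement about reward. First, an observation can carry more information and still support worse decisions. Second, prediction errors are redrawn at each step, whereas a discarded concept stays missing for the whole episode. The dynamics can react to the agent's actions and steer it toward states where that concept matters.

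We determine the combined cost of these obstacles. The exchange rate grows linearly with the horizon and as the square root of the number of bits in an action.

**Contributions:** We (i) give a sampling rule that competes with the full noisy bank in every MDP; (ii) prove a matching lower bound, which holds even against policies with memory; and (iii) show that any $b$-bit output computed from non-adaptive noisy queries can be simulated from exact queries with overhead $O(\sqrt b)$, which is optimal.

## 2 Preliminaries

**Reinforcement Learning.** We consider a finite MDP $(\mathcal S,\mathcal A,P,R,\gamma)$ with initial distribution $\mu$, rewards in $[0,1]$, $\gamma\in[0,1)$ and $|\mathcal A|\ge2$. Write
$$H=\frac1{1-\gamma},\qquad b=\log_2|\mathcal A|,\qquad J(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge1}\gamma^{t-1}R(s_t,a_t).$$
Equivalently, $J(\pi)=\mathbb E_\pi R(s_N,a_N)$, where $N\ge1$ is an independent geometric time with mean $H$. Unless stated otherwise, a policy is stationary and maps the current observation to a distribution over actions.

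**Concept-Based Models.** A bank consists of concepts $c_1,\dots,c_K:\mathcal S\to\{\pm1\}$, which may be arbitrarily dependent. A *$\rho$-noisy copy* of a sign is its product with an independent random sign of mean $\rho$. Vectors are copied coordinate by coordinate.

A predictor with accuracy $\delta_i\ge1/2$ returns a $\rho_i$-noisy copy of $c_i(s)$, where $\rho_i=2\delta_i-1$. As in the stochastic model of Raman et al., errors are independent across concepts. We also take them to be independent across steps.

**Gaussian Inequalities.** We use two classical results. Let $G\sim\mathcal N(0,I_n)$.

**Theorem 2.1** (Gaussian concentration; Boucheron et al., 2013, Theorem 5.5). *If $\varphi:\mathbb R^n\to\mathbb R$ is 1-Lipschitz, then $\mathbb E e^{t(\varphi(G)-\mathbb E\varphi(G))}\le e^{t^2/2}$ for all real $t$.*

**Theorem 2.2** (Talagrand, 1996). *Any random vector $G'$ in $\mathbb R^n$ can be coupled with $G$ so that $\mathbb E|G'-G|^2\le2\,\mathrm{KL}(\mathrm{Law}(G')\,\|\,\mathcal N(0,I_n))$.*

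## 3 Comparing Noisy and Exact Concepts

### 3.1 Problem Setting

Let $J_{\rm noisy}$ be the best return of a policy that sees all $K$ predictions. For $T\subseteq[K]$, let $J_T$ be the best return of a policy that sees only the exact values $(c_i(s))_{i\in T}$.

**Example 3.1.** The agent must guess a hidden sign in one step, and the concepts are independent $\beta$-noisy copies of that sign. For small $\beta$, a majority of $k$ exact concepts has advantage of order $\beta\sqrt k$. A majority of $K$ predictions with $\rho_i=\rho$ has advantage of order $\beta\rho\sqrt K$. The two are comparable when $k$ is of order $\rho^2K$.

**Objective.** We study the smallest sufficient budget,
$$k_\epsilon=\min\{|T|:J_T\ge J_{\rm noisy}-\epsilon\}.$$
We always have $k_\epsilon\le K$, because a policy can add noise to exact values.

### 3.2 Defining Bank Strength

**Definition 3.2** (Strength). The strength of a noisy bank is $\Gamma=\sum_{i=1}^K\rho_i^2$.

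The same summands appear in the DRS-log algorithm of Raman et al., whose separation probability $\delta_i^2+(1-\delta_i)^2$ equals $(1+\rho_i^2)/2$. Our main result converts strength into a number of concepts.

**Theorem 3.3.** *Fix $\gamma$, $|\mathcal A|$ and $0<\epsilon\le1/300$. Over all MDPs, banks and accuracies,*
$$\sup\frac{k_\epsilon}{\max\{1,\Gamma\}}=\Theta\!\left(\frac{H\sqrt b}{\epsilon}\right),$$
*with absolute implied constants.*

The upper bound is Corollary 4.2. The lower bound is Theorem 4.3 with $\rho$ small and $K$ large.

## 4 Concept Selection Algorithm

### 4.1 Selection by Squared Correlation

Given $C>0$, put each concept $i$ in $T$ independently with probability
$$\min\{1,C\rho_i^2\},\tag{1}$$
and then optimize a policy on the selected concepts. The expected size of $T$ is at most $C\Gamma$. The selection step uses no rewards, dynamics or Q-values.

### 4.2 Performance Guarantees

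**Theorem 4.1.** *There is an absolute constant $c_0$ such that, for every MDP and every bank, rule (1) satisfies*
$$\mathbb E J_T\ge J_{\rm noisy}-c_0\frac{H\sqrt b}{C}.$$

**Corollary 4.2.** *For every $\epsilon\in(0,1)$, we have $k_\epsilon\le4c_0\max\{1,\Gamma\}H\sqrt b/\epsilon$.*

We prove Theorem 4.1 by gradually erasing the predictions while revealing exact concepts (full proof in Appendix A). Erasure loses reward at a rate set by the policy's sensitivity to the predictions. We split this sensitivity into two parts.

The main part is the conditional mean of a Gaussian vector given the action. Its covariance has operator norm at most $1$ and trace at most $2b$, and the geometric mean of these two bounds gives $\sqrt b$. The remainder is paid for by a penalty that keeps the policy close to the original noisy one.

### 4.3 Limits of Selection

No selection rule has a better worst-case guarantee, even one that knows the MDP.

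**Theorem 4.3.** *Fix $\gamma$, $|\mathcal A|$, $\rho\in(0,1]$ and $0<\epsilon\le1/300$. For all sufficiently large $K$, there is an MDP with $K$ concepts, all with $\rho_i=\rho$, such that*
$$k_\epsilon\ge c_1K\min\left\{\frac{\rho^2H\sqrt b}{\epsilon},\ \rho\sqrt H,\ 1\right\},$$
*where $c_1>0$ is absolute. This remains true if the policy on the selected concepts remembers all past observations and actions.*

Intuitively, the environment can average the agent's guesses over $H$ steps and $b$ coordinates. This amplifies weak knowledge of all coordinates more than exact knowledge of a few.

The first term is the minimum whenever $\rho\le\epsilon/\sqrt{Hb}$. For fixed $|\mathcal A|$ and $\epsilon$, the bounds match at every accuracy and horizon: the worst-case fraction of a large bank that must be kept is $\Theta(\min\{1,H\rho^2\})$.

### 4.4 Simulating One-Step Decisions

For a single step, the guarantee strengthens to simulation on every input.

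**Corollary 4.4.** *Let $\mathsf A$ be a randomized map from $\{\pm1\}^K$ to $\mathcal A$. For $x\in\{\pm1\}^K$, let $\tilde x_i$ be independent $\rho_i$-noisy copies of $x_i$. Draw $T$ by (1). There is a randomized map $\mathsf B$ such that, for every $x$,*
$$d_{\rm TV}\big(\mathsf A(\tilde x),\,\mathsf B(T,x_T)\big)\le c_0\sqrt b/C.$$

In the noisy query model, a $\rho$-noisy copy of an input bit costs $\rho^2$. Take a non-adaptive algorithm with expected cost $\Gamma$ and a $b$-bit output. Condition on its list of queries and treat each query as a concept. Corollary 4.4 then simulates it within total variation $\epsilon$ using $O(\Gamma\sqrt b/\epsilon)$ exact non-adaptive queries in expectation.

## 5 Related Work

**Concept-Based Interpretability.** Concept bottleneck models route predictions through concepts that a user can correct (Koh et al., 2020). Raman et al. (2026) select concepts for sequential decisions and bound the loss by the abstraction error of the chosen set. That error can be large for every small set. We instead compare against the noisy bank, which gives a bound on the number of concepts with no structural assumption on the MDP.

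**Comparison of Channels.** A prediction can be generated exactly by revealing its concept with probability $\rho_i$ and tossing a coin otherwise. This is a garbling in the sense of Blackwell (1953), and it shows that $\sum_i\rho_i$ concepts suffice on average for one step. Revealing with probability $\rho_i^2$ suffices to preserve mutual information (Samorodnitsky, 2016; Polyanskiy and Wu, 2017). We determine how much this second rate must be inflated to preserve reward.

**Noisy Query Complexity.** The closest earlier result is Theorem 8 of Ben-David and Blais (2020): non-adaptive noisy and exact query complexities agree up to constants for partial Boolean functions. They point out that this fails for relations. A relation of Gavinsky et al. (2019) with $b$-bit outputs has noisy cost $O(1)$ and needs $\Omega(\sqrt b)$ exact queries.

Corollary 4.4 covers all relations and sampling problems. It shows that this separation is the largest possible for non-adaptive algorithms, allowing an arbitrarily small constant increase in error. Our lower bound is a sequential version of that example.

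Pednekar and Podder (2026) remove noise from adaptive algorithms for partial Boolean functions, at a cost logarithmic in the input length. These query results do not treat a stationary policy that must reuse one subset while the input responds to its actions.

## 6 Discussion and Conclusion

A bank of strength $\Gamma\ge1$ is worth at most order $\Gamma H\sqrt b/\epsilon$ exact concepts, and some banks are worth that much. The number of states and the number of candidates play no further role.

The result is a scaling law, and we report no experiments. Our proof gives $c_0=120000$, which we have not optimized. The bound is informative for large banks of weak predictors and promises no compression when all predictors are accurate. It allows stochastic policies and does not provide an efficient way to optimize them. Two questions remain open: the exact budget when $\rho>\epsilon/\sqrt{Hb}$ and $\sqrt b/\epsilon$ is unbounded, and the effect of correlated or persistent prediction errors.

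## A Proofs

### A.1 Reduction to Weak Predictors

The main step is the following statement, proved in Sections A.2–A.5.

**Proposition A.1.** *Let $M\ge1040\sqrt b$ and $0<\eta\le1/M$. Let $x=x(s)\in\{\pm1\}^n$ be a vector of concepts, and let $\xi=\xi(s)$ be any side observation. Let $\pi_0$ be a policy that sees $\xi$ and an $\eta$-noisy copy of $x$. Put each $i\in[n]$ in $T$ independently with probability $1-e^{-10M\eta^2}$. Then the best policy that sees $(\xi,x_T)$ has return at least $J(\pi_0)-3000H\sqrt b/M$ on average over $T$.*

*Proof of Theorem 4.1.* Set $M=C/40$ and $c_0=120000$. We may assume $M\ge1040\sqrt b$, since otherwise the claimed loss exceeds $1$. Rule (1) then always selects the concepts with $\rho_i>1/2$; let $\xi$ consist of these. Predictions with $\rho_i=0$ can be replaced by coins.

Replace each remaining concept by $n_i$ duplicates, where $n_i$ is the largest odd integer at most $4\rho_i^2/\eta^2$. As $\eta\to0$, the central limit theorem shows that the majority of their $\eta$-noisy copies has correlation with $c_i$ tending to
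$$\Pr(|\mathcal N(0,1)|\le2\rho_i)\ge2\rho_i\Pr(|\mathcal N(0,1)|\le1)>\rho_i.$$
For small $\eta$, a policy $\pi_0$ can therefore generate the original predictions by taking majorities and adding noise. It can thus attain $J_{\rm noisy}$.

Apply Proposition A.1. Some duplicate of $c_i$ is selected with probability at most $10M\eta^2n_i\le C\rho_i^2$, independently over $i$. Since $J_T$ is monotone in $T$, the theorem follows. ∎

### A.2 A Penalized Return

By continuity, assume $\pi_0>0$. Delete the states that no policy reaches. For $\tau\ge0$, set
$$u=e^{-\tau},\qquad r=2\eta u,\qquad \alpha=\frac{448+72u^2}{M}.$$
Then $r\le1/3$ and $\alpha\le1/(2\sqrt b)\le1/2$. Varying an exponent along a noise semigroup is an idea of Gross (1975).

**Reference policy.** At state $s$, let $y^\circ$ be a $2\eta$-noisy copy of $x$. Independently given $y^\circ$, let $z$ be a $\frac12$-noisy copy and $y$ a $u$-noisy copy of $y^\circ$. Draw $a\sim\pi_0(\cdot\mid\xi,z)$. Thus $z$ is an $\eta$-noisy copy of $x$, and $y$ is an $r$-noisy copy of $x$.

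Let $p(y\mid s)$ be the law of $y$, let $\bar p(y,a\mid s)$ be the law of $(y,a)$, and put $\bar\pi(a\mid s,y)=\bar p/p>0$.

**Potential.** For $T\subseteq[n]$, consider policies $\pi$ that see $o=(\xi,x_T,y)$. Define
$$F=(1+R(s_N,a_N))\prod_{t\le N}\left(\frac{\bar\pi(a_t\mid s_t,y_t)}{\pi(a_t\mid o_t)}\right)^{\alpha},\qquad W_\tau(\pi)=\mathbb E_\pi F,\qquad W^*_\tau(T)=\max_\pi W_\tau(\pi).$$
Given $N$, the product of the ratios $\bar\pi/\pi$ has mean at most $1$. Jensen's inequality and the bound $t^\alpha\le1+\alpha t$ give
$$\mathbb E[F^2\mid N]\le4,\qquad W_\tau(\pi)\le1+J(\pi)+2\alpha.\tag{2}$$
At $\tau=0$, the reference $\bar\pi$ depends only on $(\xi,y)$ and is admissible. Hence
$$W_0^*(\varnothing)\ge1+J(\pi_0).\tag{3}$$

**Maximizers.** Let $\nu(y,a\mid s)=(p\pi)^{1-\alpha}\bar p^{\,\alpha}$, which has total mass at most $1$ for each $s$. Then
$$W_\tau(\pi)=(1-\gamma)\mu^\top(I-\gamma P_\nu)^{-1}R_\nu,$$
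where $P_\nu(s,s')=\sum_{y,a}\nu\,P(s'\mid s,a)$ and $R_\nu(s)=\sum_{y,a}\nu\,(1+R(s,a))$. This expression is smooth in $\nu$. So the maximum exists and is continuous in $\tau$.

The partial derivative in $\nu(y,a\mid s)$ is a number $D(s,a)\ge0$ that does not depend on $y$. It is positive at every state that $\pi$ reaches. If $\pi(a\mid o)=0$ at an observation that $\pi$ encounters, moving mass $t$ onto $a$ gains order $t^{1-\alpha}$ and loses $O(t)$. A maximizer is therefore positive at every observation it encounters. It follows that it reaches every state and is positive everywhere.

Until Section A.5, fix $\tau$, $T$ and a maximizer $\pi$. Put $w(s,y,a)=\nu D>0$, and write
$$\langle\varphi\rangle=\sum_{s,y,a}w\,\varphi=\mathbb E_\pi\Big[F\sum_{t\le N}\varphi(s_t,y_t,a_t)\Big].$$
The two expressions agree because each is the derivative of $W$ along $\nu(1+t\varphi)$ at $t=0$.

Call $\varphi(o,a)$ *centered* if $\sum_a\pi(a\mid o)\varphi(o,a)=0$ for all $o$. Differentiating along $\pi(1+t\varphi)$ gives
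$$\langle\varphi\rangle=0\quad\text{for every centered }\varphi.\tag{4}$$
Equivalently, when $w$ is normalized to a probability distribution, the law of $a$ given $o$ is $\pi(\cdot\mid o)$.

Finally, let $\Delta_i=W_\tau^*(T\cup\{i\})-W_\tau^*(T)\ge0$ and $\Delta=\sum_i\Delta_i$. Any policy $\pi^i$ that sees $(o,x_i)$ certifies
$$\Delta_i\ge\mathbb E_\pi\Big[F\Big(\prod_{t\le N}(\pi^i_t/\pi_t)^{1-\alpha}-1\Big)\Big],\tag{5}$$
where the subscript $t$ means evaluation at step $t$.

### A.3 The Gain from Revealing a Concept

Let $\operatorname{hub}(t)=t^2$ for $|t|\le1$ and $\operatorname{hub}(t)=2|t|-1$ otherwise. This function is convex and at most $\min\{t^2,2|t|\}$.

**Lemma A.2.** *If $h(o,a)$ is centered, then $\langle x_ih\rangle\le2\Delta_i+\langle\operatorname{hub}(h)\rangle$.*

*Proof.* Let $\varphi$ be $h$ clipped to $[-1,1]$, and take $\pi^i\propto\pi e^{x_i\varphi}$. Write $\mathbb E_a$ for expectation over $\pi(\cdot\mid o)$. Since $h$ is centered and $e^t\le1+t+t^2$ on $[-1,1]$,
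$$\ln\mathbb E_ae^{x_i\varphi}\le\mathbb E_a|h-\varphi|+\mathbb E_a\varphi^2.$$
By (4), it follows that
$$\langle\ln(\pi^i/\pi)\rangle\ge\langle x_ih-2|h-\varphi|-\varphi^2\rangle=\langle x_ih-\operatorname{hub}(h)\rangle.$$
Applying $e^t-1\ge t$ in (5) bounds the left side by $\Delta_i/(1-\alpha)\le2\Delta_i$. ∎

**Lemma A.3.** *Suppose that for each $o$ we have $f(o,a)=\mathbb E[G\mid a]$ under some coupling of $a\sim\pi(\cdot\mid o)$ with $G\sim\mathcal N(0,I_n)$. Then, for every $\kappa>0$,*
$$\langle x\cdot f\rangle\le\kappa\Delta+243H\sqrt b/\kappa.$$

*Proof.* For a 1-Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^n$, let $U(a)=\mathbb E[\Phi(G)\mid a]-\mathbb E\Phi(G)$. We claim that
$$\mathbb E_aUU^\top\preceq I,\qquad\mathbb E_a|U|^2\le2b.\tag{6}$$
By Theorem 2.1, each unit projection of $\Phi(G)$ has variance at most $1$, which gives the first bound. The same theorem and Jensen's inequality give $\pi(a\mid o)e^{v\cdot U(a)}\le e^{|v|^2/2}$ for all $v$. Taking $v=U(a)$ yields $|U(a)|^2\le2\ln(1/\pi(a\mid o))$, which gives the second.

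**Step 1: filter.** Let $d(s,y,a)$ be the expected number of visits to $(s,y,a)$ up to time $N$ under $\pi$. Its total mass is $H$. Under $d$, the variables $x$ and $a$ are independent given $o$. Define
$$\Sigma=\mathbb E_d[xx^\top\mid o],\qquad\Lambda=4H/\kappa^2,\qquad B=B(o)=\Sigma(\Sigma+\Lambda I)^{-1}.$$
Comparing eigenvalues gives
$$0\preceq B\preceq I,\qquad B^2\preceq\Sigma/(4\Lambda),\qquad(I-B)\Sigma(I-B)\preceq(\Lambda/4)I.$$
Since $\Sigma_{ii}=1$, the rows of $B$ satisfy $|B_i|^2\le\kappa^2/(16H)$.

The function $f$ is centered, so the values of $x\cdot(I-B)f$ along a trajectory are martingale differences. By (6), their sum up to time $N$ has second moment at most $H\cdot(\Lambda/4)\cdot2b$. Cauchy–Schwarz and (2) give
$$|\langle x\cdot(I-B)f\rangle|\le3H\sqrt b/\kappa.\tag{7}$$

**Step 2: perturb.** Let $\Phi_i(G)=\max\{0,x_i(BG)_i\}$. For fixed $(o,x)$, the map $\Phi$ is 1-Lipschitz. Put
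$$\psi_i=\frac2\kappa\big(\mathbb E[\Phi_i(G)\mid a]-\mathbb E\Phi_i(G)\big),\qquad v_i=\mathbb E_a\psi_i^2.$$
The function $\psi_i$ depends only on $(o,x_i,a)$, and $\mathbb E_a\psi_i=0$. From $\mathbb E\Phi_i^2=|B_i|^2/2$ and (6), at every $(s,y)$ we have
$$\psi_i\ge-\frac12,\qquad v_i\le\frac1{8H},\qquad\sum_iv_i\le\frac{8b}{\kappa^2},\qquad\mathbb E_a\psi\psi^\top\preceq\frac4{\kappa^2}I.\tag{8}$$
Since $2\max\{0,t\}=t+|t|$, the difference $\kappa\psi_i-x_i(Bf)_i$ is a centered function of $(o,a)$ alone. By (4),
$$\sum_i\langle\psi_i\rangle=\langle x\cdot Bf\rangle/\kappa.\tag{9}$$

Take $\pi^i\propto\pi(1+\psi_i)^{1/(1-\alpha)}$. Interpolating between the $L^1$ and $L^2$ norms under $\pi(\cdot\mid o)$ gives $\|1+\psi_i\|_{1/(1-\alpha)}\le(1+v_i)^\alpha$. Thus
$$(\pi^i/\pi)^{1-\alpha}\ge(1+\psi_i)e^{-\alpha v_i}.$$

Define
$$L_{i,t}=\prod_{t'\le t}(1+\psi_{i,t'}),\qquad X_t=(L_{i,t}-1)_{i\in[n]},\qquad V_i=\sum_{t\le N}v_{i,t}.$$
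The product in (5) is at least $L_{i,N}(1-\alpha V_i)$. Also $L_{i,N}-1=\sum_{t\le N}L_{i,t-1}\psi_{i,t}$. Summing (5) over $i$ gives
$$\Delta\ge\sum_i\langle\psi_i\rangle+\mathbb E\Big[F\sum_{t\le N}X_{t-1}\cdot\psi_t\Big]-\alpha\,\mathbb E\Big[F\Big(\sum_iV_i+X_N\cdot V\Big)\Big].\tag{10}$$

**Step 3: bound interactions between steps.** Condition on $N=\ell$. The process $X_t$ is a martingale. By (8) and $L^2\le2(L-1)^2+2$,
$$\mathbb E|X_t|^2\le\Big(1+\frac1{4H}\Big)\mathbb E|X_{t-1}|^2+\frac{16b}{\kappa^2},\qquad\text{so}\qquad\mathbb E|X_t|^2\le\frac{16bt\,e^{t/(4H)}}{\kappa^2}.$$
The terms $X_{t-1}\cdot\psi_t$ are martingale differences, so the last bound in (8) gives
$$\mathbb E\Big(\sum_{t\le\ell}X_{t-1}\cdot\psi_t\Big)^2\le\frac{64b\ell^2e^{\ell/(4H)}}{\kappa^4}.$$
By (2), the middle term of (10) has conditional size at most $16\sqrt b\,\ell e^{\ell/(8H)}/\kappa^2$.

Next, (8) gives $\sum_iV_i\le8b\ell/\kappa^2$ and $|V|^2\le b\ell^2/(H\kappa^2)$. The last term of (10) therefore has conditional size at most
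$$\frac{\alpha b\ell}{\kappa^2}\Big(16+8\sqrt{\ell/H}\,e^{\ell/(8H)}\Big)\le\frac{32\sqrt b\,\ell e^{\ell/(4H)}}{\kappa^2},$$
where we used $\sqrt t\le2e^{t/8}$ and $\alpha\sqrt b\le1$.

To average over $N$, note that $\gamma\le e^{-1/H}$ implies
$$\mathbb E\big[Ne^{N/(4H)}\big]=\frac{e^{1/(4H)}}{H(1-\gamma e^{1/(4H)})^2}\le\frac{e^{1/4}H}{(1-e^{-3/4})^2}\le5H.$$
Now (9) and (10) yield $\langle x\cdot Bf\rangle\le\kappa\Delta+240H\sqrt b/\kappa$. Adding (7) proves the lemma. ∎

### A.4 The Loss from Erasing Predictions

Let $y^i$ be $y$ with coordinate $i$ flipped. Define
$$g_i=\frac{\pi(a\mid\xi,x_T,y^i)}{\pi(a\mid\xi,x_T,y)}-1,\qquad\bar g_i=\frac{\bar\pi(a\mid s,y^i)}{\bar\pi(a\mid s,y)}-1,$$
$$\mathcal E=\sum_i\Big\langle\big(\sqrt{1+g_i}-\sqrt{1+\bar g_i}\big)^2\Big\rangle,\qquad\mathcal K=\langle\ln(\pi/\bar\pi)\rangle.$$
Each $g_i$ is centered.

**Lemma A.4.** *Let $\beta=(1-\alpha)r/(1-r^2)$, so that $0\le\beta\le4\eta u$. With $\pi$ held fixed,*
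$$\partial_\tau W_\tau(\pi)\ge\beta\sum_i\langle x_iy_ig_i\rangle+\frac{112}M\mathcal E+\frac{144u^2}M\mathcal K.$$

*Proof.* Both $p$ and $\bar p$ solve $\partial_\tau\varphi(y)=\frac12\sum_i(\varphi(y^i)-\varphi(y))$. Put
$$\omega_i=\frac{p(y^i\mid s)}{p(y\mid s)}=\frac{1+r^2-2rx_iy_i}{1-r^2}\ge\frac12.$$
With $\alpha'=-144u^2/M$, we obtain
$$\partial_\tau W_\tau(\pi)=\langle\partial_\tau\ln\nu\rangle=\frac12\sum_i\langle\omega_i(1+\alpha\bar g_i)-1\rangle-\alpha'\mathcal K.$$
Because $D$ does not depend on $y$, the substitution $y\mapsto y^i$ gives
$$\langle1\rangle=\langle\omega_i(1+g_i)^{1-\alpha}(1+\bar g_i)^\alpha\rangle.$$

For $t,t'\ge0$ and $\alpha\le1/2$, weighted AM–GM gives the refined Young inequality of Kittaneh and Manasrah (2010):
$$t^{1-\alpha}(t')^\alpha\le(1-2\alpha)t+2\alpha\sqrt{tt'}=(1-\alpha)t+\alpha t'-\alpha(\sqrt t-\sqrt{t'})^2.$$
Applying it to $1+g_i$ and $1+\bar g_i$ yields
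$$\partial_\tau W_\tau(\pi)\ge-\frac{1-\alpha}2\sum_i\langle\omega_ig_i\rangle+\frac\alpha4\mathcal E-\alpha'\mathcal K.$$
Finally, (4) gives $\langle\omega_ig_i\rangle=-2r\langle x_iy_ig_i\rangle/(1-r^2)$, and $\alpha/4\ge112/M$. ∎

**Lemma A.5.** *We have $\mathcal K+5H\ge0$. For all $\kappa>0$ and $0<\theta\le1$,*
$$-\sum_i\langle x_iy_ig_i\rangle\le(3u\kappa+2\theta)\Delta+\frac{729uH\sqrt b}\kappa+\frac{28\mathcal E+36u^2(\mathcal K+5H)}\theta.$$

*Proof.* **Step 1: represent the reference sensitivity.** Fix $(s,y)$ and work in the reference experiment. The coordinates of $z$ are independent, with means
$$m_i=\frac12\cdot\frac{2\eta x_i+uy_i}{1+2\eta ux_iy_i}\in\Big[-\frac12,\frac12\Big].$$
Flipping $y_i$ changes $m_i$ to a value $m_i'$ with
$$|m_i'-m_i|=\frac{u(1-4\eta^2)}{1-4\eta^2u^2}\le u.$$
By Bayes' rule, $\bar g_i=\mathbb E[\zeta_i\mid a]$, where $\zeta_i=(m_i'-m_i)z_i/(1+m_iz_i)$. The $\zeta_i$ are independent, have mean zero, and satisfy $|\zeta_i|\le2u$. In particular, $\bar g_i\le2$.

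Given $(z,a)$, draw independent signs with means $-y_i\zeta_i/(2u)$. Multiply them by the absolute values of independent standard normal variables. The resulting vector $G'$ is standard Gaussian, and
$$-y_i\bar g_i=\sigma\,\mathbb E[G_i'\mid a],\qquad\sigma=\frac{2u}{\mathbb E|\mathcal N(0,1)|}\le3u.\tag{11}$$

**Step 2: change the law of the action.** Keep the law of $G'$ given $(s,y,a)$, but draw $(s,y,a)$ from the normalized weights $w$. Equation (11) still holds given $(s,y)$. By data processing, the law of $G'$ given $(s,y)$ has divergence from $\mathcal N(0,I_n)$ at most
$$k(s,y)=\mathrm{KL}\big(w(\cdot\mid s,y)\,\|\,\bar\pi(\cdot\mid s,y)\big).$$
Use Theorem 2.2 to adjoin a vector $G$ that is standard Gaussian given each $(s,y)$ and satisfies $\mathbb E[|G'-G|^2\mid s,y]\le2k(s,y)$. We extend $\langle\cdot\rangle$ to average over $G'$ and $G$.

To bound $\langle k\rangle$, let $\bar F=w/d$ and $\tilde F(s,y)=\mathbb E_a\bar F(s,y,a)$. Then $w(a\mid s,y)/\pi(a\mid o)=\bar F/\tilde F$. Cauchy–Schwarz and (2) give $\sum d\,\bar F^2\le\mathbb E[NF^2]\le4H$. Using $t\ln t\le t^2$ and $-t\ln t\le1$,
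$$0\le\langle k\rangle=\mathcal K+\sum d\,\bar F\ln\bar F-\sum d\,\tilde F\ln\tilde F\le\mathcal K+5H.\tag{12}$$

**Step 3: split the sensitivity.** Let $f(o,a)=\mathbb E_w[G\mid o,a]$. Given $o$, the vector $G$ is standard Gaussian, and $a\sim\pi(\cdot\mid o)$ by (4). So Lemma A.3 applies and gives
$$\sigma\langle x\cdot f\rangle\le3u\kappa\Delta+729uH\sqrt b/\kappa.\tag{13}$$

The remainder $h_i=-y_ig_i-\sigma f_i$ is centered. By (11), $h_i=\mathbb E_w[A_i+A_i'\mid o,a]$, where
$$A_i=-y_i(g_i-\bar g_i),\qquad A_i'=\sigma(G_i'-G_i).$$
Convexity of $\operatorname{hub}$ and $\theta\le1$ give
$$\theta\langle\operatorname{hub}(h_i/\theta)\rangle\le\frac\theta2\big\langle\operatorname{hub}(2A_i/\theta)+\operatorname{hub}(2A_i'/\theta)\big\rangle\le\frac2\theta\big\langle\min\{A_i^2,|A_i|\}+(A_i')^2\big\rangle.$$
Since $\bar g_i\le2$,
$$\big(\sqrt{1+g_i}-\sqrt{1+\bar g_i}\big)^2\ge\frac{A_i^2}{2(6+|A_i|)}\ge\frac{\min\{A_i^2,|A_i|\}}{14}.$$
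Apply Lemma A.2 to $h_i/\theta$ and sum over $i$:
$$\langle x\cdot h\rangle\le2\theta\Delta+\big(28\mathcal E+4\sigma^2\langle k\rangle\big)/\theta.$$
Adding (13) and using (12) proves the lemma. ∎

### A.5 Completing the Upper Bound

*Proof of Proposition A.1.* Take $\kappa=M\eta$ and $\theta=M\eta u\le1$ in Lemma A.5. Its right side is nonnegative and $\beta\le4\eta u$, so
$$-\beta\sum_i\langle x_iy_ig_i\rangle\le20M\eta^2u^2\Delta+\frac{2916u^2H\sqrt b+112\mathcal E+144u^2(\mathcal K+5H)}M.$$
The terms in $\mathcal E$ and $\mathcal K$ cancel against those in Lemma A.4. This leaves
$$\partial_\tau W_\tau(\pi)+20M\eta^2u^2\Delta\ge-3636u^2H\sqrt b/M.\tag{14}$$

Start from $T_0=\varnothing$, and let each index join $T_\tau$ independently at rate $20M\eta^2e^{-2\tau}$. Then $T_\infty$ has the law in the proposition. The function $\Psi(\tau)=\mathbb EW^*_\tau(T_\tau)$ is continuous, being a finite sum of continuous functions with smooth weights.

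For fixed $T$, the lower right derivative of $W_\tau^*(T)$ is at least $\partial_\tau W_\tau(\pi)$ at a maximizer $\pi$. Differentiating the weights contributes $20M\eta^2u^2\,\mathbb E\Delta$. Thus (14) bounds the lower right derivative of $\Psi$ from below at every $\tau$. Integrating and using (3),
$$\Psi(\tau)\ge1+J(\pi_0)-1818H\sqrt b/M\qquad\text{for all }\tau.$$

As $\tau\to\infty$, the observation $y$ becomes independent of the state, and so amounts to private randomness. Returns converge uniformly over the compact set of policies. By (2), $\limsup_\tau W_\tau^*(T)$ is at most $1+896/M$ plus the best return from $(\xi,x_T)$. Since $1818+896\le3000$ and $H\sqrt b\ge1$, the proposition follows. ∎

*Proof of Corollary 4.2.* Take $C=2c_0H\sqrt b/\epsilon$ and $k_0=C\max\{1,\Gamma\}$. The mean and variance of $|T|$ are at most $k_0$. Chebyshev's inequality gives $\Pr(|T|>2k_0)\le1/k_0\le\epsilon/2$. Since $J_T\in[0,1]$,
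$$\max_{|T|\le2k_0}J_T\ge\mathbb EJ_T-\epsilon/2\ge J_{\rm noisy}-\epsilon.\qquad∎$$

*Proof of Corollary 4.4.* Take $\gamma=0$, states $(x,E)$ with $E\subseteq\mathcal A$, concepts $x_i$, and reward $\mathbf 1\{a\in E\}$. For each initial distribution $\mu$, Theorem 4.1 gives policies $(\pi_T)_T$ with
$$\mathbb E_{(x,E)\sim\mu}\big[\Pr(\mathsf A(\tilde x)\in E)-\mathbb E_T\pi_T(E\mid x_T)\big]\le c_0\sqrt b/C.$$
The left side is affine in $\mu$ and in $(\pi_T)_T$, and both range over compact convex sets. By the minimax theorem, one family $(\pi_T)_T$ satisfies the bound at every $(x,E)$. Let $\mathsf B$ sample from this family. ∎

### A.6 The Lower Bound

We need two facts about the majority of an odd number $q$ of signs. Both follow from the standard estimate that the largest point probability of a sum of $j$ uniform signs lies between $1/\sqrt{2(j+1)}$ and $1/\sqrt{j+1}$.

**(a)** *If the signs are independent with common mean $t\ge0$, their majority has mean at least $\frac13\min\{1,t\sqrt q\}$.* The derivative of this mean in $t$ is
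$$q\binom{q-1}{(q-1)/2}\Big(\frac{1-t^2}4\Big)^{(q-1)/2}.$$
It is nonnegative, and it is at least $\sqrt q/3$ when $t\le1/\sqrt q$.

**(b)** *If $k$ signs are arbitrary and the others are independent and uniform, their majority has mean at most $2k/\sqrt q$.* Setting the $k$ signs to $+1$ can only increase the mean. It then equals $\Pr(|S|<k)$, where $S$ is the sum of the other signs. For $k\le q/2$, this event contains at most $k$ values, each of probability at most $\sqrt{2/q}$. For $k>q/2$, the bound is trivial.

*Proof of Theorem 4.3.* Let $\ell\ge H/3$ be the largest odd integer at most $H$. We will choose odd integers $q\le b$ and $d$ such that
$$\lambda:=\min\{1,\rho\sqrt{d\ell q}\}\ge300\epsilon.$$
Set $m=\lceil K/(2qd)\rceil$.

**Environment.** The initial state contains a uniform index $j\in[m]$ and an independent uniform vector $v\in\{\pm1\}^q$. Both stay fixed. An action is a guess in $\{\pm1\}^q$, and any surplus actions duplicate one guess. The state records the first $\ell$ guesses.

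Let $\hat v_i$ be the majority of the $\ell$ guesses for coordinate $i$, and let $O$ be the majority of the $q$ products $\hat v_iv_i$. The reward is zero before step $\ell$ and equals $(1+O)/2$ from step $\ell$ onward. Thus
$$J=\gamma^{\ell-1}(1+\mathbb EO)/2,\qquad\gamma^{\ell-1}\ge1/e.$$

**Bank.** For each $(j',i)\in[m]\times[q]$, include $d$ identical concepts that equal $v_i$ if $j'=j$ and $+1$ otherwise. Also include $\lceil\sqrt m\rceil$ copies of each binary digit of $j$. For large $K$, this uses $mqd+o(m)\le K$ concepts. Fill the rest of the bank with constants.

**Noisy policy.** At each step, decode $j$ by majority, and guess each $v_i$ by the majority of its $d$ predictions. The probability of misreading $j$ in any of the first $\ell$ steps tends to zero as $K\to\infty$. Applying (a) three times gives $\mathbb EO\ge\lambda/27-o(1)$, which is at least $\lambda/36$ for large $K$.

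**Selected concepts.** Let $k_j$ count the indices $i$ for which $T$ contains a copy of concept $(j,i)$. Given $j$, the other coordinates of $v$ are independent of all observations and actions, even for a policy with memory. Their products $\hat v_iv_i$ are therefore independent and uniform. By (b) and $\sum_jk_j\le|T|$,
$$\mathbb EO\le\frac{2|T|}{m\sqrt q}.$$
If $|T|\le m\sqrt q\,\lambda/216$, this is at most $\lambda/108$. The loss is then at least $\lambda/(108e)>\epsilon$. Since $K\le2mqd$,
$$\frac{k_\epsilon}K\ge\frac{\lambda}{432\,d\sqrt q}.\tag{15}$$

**Parameters.** Let $q_0\ge b/3$ be the largest odd integer at most $b$.

Suppose first that $\rho\sqrt{\ell q_0}<300\epsilon$. Take $q=q_0$, and take the least odd $d$ with $\rho\sqrt{d\ell q}\ge300\epsilon$. Then $d\le3(300\epsilon)^2/(\rho^2\ell q)$, so
$$\frac\lambda{d\sqrt q}\ge\frac{\rho^2\ell\sqrt q}{900\epsilon}.$$

Otherwise, take $d=1$ and the least odd $q\le q_0$ with $\rho\sqrt{\ell q}\ge300\epsilon$. If $q=1$, then $\lambda/\sqrt q=\min\{1,\rho\sqrt\ell\}$. If $q>1$, minimality gives $\rho\sqrt{\ell q}\le\sqrt3$, so $\lambda/\sqrt q\ge\rho\sqrt{\ell/3}$.

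In each case, (15) is at least an absolute constant times one of the three terms in the theorem, and hence times their minimum. ∎
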